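# On Bayes Methods and the Possible Growth Rates of Deterministic Mistake Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deterministic on-line predictor can be forced to make twice as many mistakes as the best expert in a nontrivial class. We study the excess over this factor of two. For every class of experts with advice in $[-1,1]$, the optimal excess over $T$ trials equals, within a factor of 2, the largest expected number of mistakes that a Bayes predictor can save by receiving its information one trial early. We use this duality to find all possible growth exponents of the excess for Boolean classes of finite Littlestone dimension. For a fixed class, as the loss $k$ of the best expert grows, the upper exponent is $0$, or $1/3$, or a number in $[2/5,1/2)$, and each of these values occurs. This holds both when $k$ is known in advance (exponent $\beta$) and when it is not (exponent $\alpha$). The two exponents satisfy $\beta\le\alpha\le1/(3-2\beta)$. For lines in the plane, $\beta=0$ and $\alpha=1/3$.

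**Key Words.** Boolean prediction, On-line algorithms, Bayes theory, Littlestone dimension, Balancing games.

## 1. Introduction

Suppose that a deterministic algorithm predicts a sequence of bits, and that the best of $N$ experts makes $k$ mistakes on it. When tuned with knowledge of $k$, the Weighted Majority [15] and Binomial Weighting [10] algorithms make at most $2k+O(\sqrt{k\log N}+\log N)$ mistakes. The term $2k$ cannot be avoided, so the quality of an algorithm lies in its *excess* over $2k$.

Cesa-Bianchi, Helmbold, and Panizza [11] derived both algorithms from Bayes predictors that update only after a mistake. A beta prior gave them an algorithm that needs no knowledge of $k$. Their explicit bound for it contains a term of order $k^{2/3}$, and they asked whether an exponent above $1/2$ is inherent in that algorithm. Their work suggests three broader questions. Does Bayesian reasoning capture the optimal deterministic algorithm? What can the exponent of the optimal excess be? How much does advance knowledge of $k$ change it?

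We answer these questions when the experts form a known class of functions. The closest earlier result is due to Filmus et al. [12], who improved on Auer and Long [4]. For a class of Littlestone dimension $d$, they proved that the optimal randomized bound is $k+\Theta(\sqrt{kd}+d)$ and that the optimal deterministic bound is $2k+\Theta(d)+O(\sqrt{kd})$. Thus all nontrivial learnable classes have the same randomized exponent, while the deterministic exponent is left anywhere between $0$ and $1/2$.

Deterministic prediction is also an instance of Spencer's balancing game [19]. For finitely many vectors, the value of that game stays bounded as the number of rounds grows (see [6] and [7]). For edge orientation, Ajtai et al. [1] gave an adversary that forces order $T^{1/3}$ in $T$ rounds. For Littlestone classes, Alon et al. [3] proved the upper bound $O(\sqrt{dT})$. In the off-line problem, exponents below $1/2$ are classical [16].

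Our first result is a duality theorem for this game. A target expert is drawn from a prior, and signals about it arrive over time. Consider the expected number of mistakes that the Bayes predictor saves if each signal arrives just before its prediction instead of just after. The supremum of this saving determines the optimal excess within a factor of 2, for every class and every horizon. Martingale formulas are known for randomized regret [18]. Those rest on the minimax theorem, which is not available to a deterministic predictor.

Our main result is that the exponents of Boolean classes of finite Littlestone dimension form exactly the set

$$\{0\}\cup\{1/3\}\cup[2/5,1/2).$$

A combinatorial criterion tells which of the three parts a class belongs to. The set is the same whether or not $k$ is known, although the two exponents of a single class can differ. These statements concern a fixed class, and their constants depend on the class. In particular, they do not refine the dependence on $N$ in the bounds above.

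Section 2 defines the setting, and Section 3 proves the duality theorem. Section 4 shows that no other exponents are possible, and Section 5 constructs a class for each admissible exponent. Section 6 compares known and unknown $k$.

**Notation.** Labels are $\pm1$. We identify a Boolean function with the set on which it equals $+1$, and we write $\mathbf 1_g$ for the 0-1 indicator of a set $g$. In asymptotic bounds $T\ge2$.

**Table 1.** Principal notation.

| Notation | Description |
|---|---|
| $H_1,\ H_2$ | The class $H$, and the class of averages of two distinct members of $H$ |
| $D_H(T)$ | Optimal excess over $T$ trials |
| $M^*(k)$ | Optimal mistake bound when $k$ is known |
| $V_H(T,Y)$ | Bayesian value of $T$ trials with instances in $Y$ |
| $D_j,\ V_j$ | Abbreviations for $D_{H_j}$ and $V_{H_j}$ |

## 2. An Overview of the Prediction Setting

Let $H$ be a nonempty class of functions from a set $X$ to $[-1,1]$. If all values are $\pm1$, we call $H$ *Boolean* and its members *concepts*. In trial $t$, a deterministic algorithm sees $x_t\in X$, predicts $\hat y_t\in\{\pm1\}$, and receives $y_t\in\{\pm1\}$. Let $M$ be its number of mistakes, and let $L_h=\sum_t(1-y_th(x_t))/2$ be the loss of $h$. Define

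$$D_H(T)=\inf_{\text{algorithms}}\ \sup_{\text{sequences of length}\le T}\ \Bigl(M-2\inf_{h\in H}L_h\Bigr).$$

The algorithm is given no information about the losses $L_h$.

An algorithm is *conservative* if it ignores the trials that it predicts correctly. The *score* of $h$ is $s(h)=\sum y_th(x_t)$, summed over the mistaken trials.

FACT 2.1. *$D_H(T)$ is the infimum of the numbers $D$ such that some conservative algorithm keeps every score at most $D$ through its first $T$ mistakes.*

PROOF. We have $M-2L_h\le s(h)$, with equality when every trial is a mistake. Any algorithm can be made conservative by retaining only the trials on which it errs. □

So $D_H(T)$ is the value of a balancing game. One player offers the vector $(h(x))_{h\in H}$, and the other adds or subtracts it while trying to keep all coordinates low.

For Boolean $H$, let $M^*(k)$ be the optimal worst-case number of mistakes over sequences of any length on which some concept errs at most $k$ times. Here the algorithm may depend on $k$. This is the $k$-Littlestone dimension of [12]. Put

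$$H_1=H,\qquad H_2=\{(h+h')/2:\ h,h'\in H,\ h\ne h'\}.$$

Knowing $k$ amounts to competing with $H_2$ in place of $H_1$.

THEOREM 2.1. *Let $H$ be Boolean with at least two concepts. Then $M^*(k)<T$ if and only if $D_2(T)\le T-2k-2$. Consequently, whenever $M^*(k)$ is finite,*

$$M^*(k)=2k+1+D_2(M^*(k)).\tag{1}$$

PROOF. Scores in $H_2$ are integers, so the infimum in Fact 2.1 is attained. Put $D=T-2k-2$. After $T$ mistakes of the algorithm, a concept has erred on more than $k$ of those trials exactly when its score is at most $D$. Hence $M^*(k)<T$ if and only if some conservative algorithm ensures that all scores in $H$ are at most $D$ at its $T$th mistake.

Take such an algorithm, and suppose that $s(h)+s(h')>2D$ for distinct $h,h'$ at or before that time. The adversary can force all remaining mistakes on an instance where $h$ and $h'$ disagree. This preserves the sum, which gives a contradiction. So $D_2(T)\le D$.

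Conversely, suppose that $D_2(T)\le D$, and run an optimal conservative algorithm for $H_2$. After $t$ mistakes, consider $s(h)-(T-t)$. This quantity starts at $-T\le D$, has the parity of $D$, and grows by 0 or 2 with each mistake. If it never equals $D$ for any $h$, we are done. Otherwise, from the first moment at which it equals $D$ for some $h$, predict as $h$ does. The final score of $h$ is then $D$. At the moment of switching, every other concept has score at most $2D-s(h)=D-(T-t)$, so it also finishes with score at most $D$.

Applying the equivalence with $T=M^*(k)$ and $T=M^*(k)+1$ gives

$$D_2(M^*(k))\ge M^*(k)-2k-1\ge D_2(M^*(k)+1).$$

Since $D_2$ is nondecreasing, (1) follows. □

The *Littlestone dimension* of a Boolean class is $d=M^*(0)$ [14]. Restricting the domain or reversing all labels of an instance does not increase it, and adding all complements raises it to at most $2d+1$. We use the following known results for finite $d$.

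**(L1)** On each instance, at least one label leaves a subclass of dimension less than $d$, where the empty class has dimension $-1$ [14]. For streams of at most $n$ instances there are at most $(n+1)^d$ rules, each labeling instances on arrival without feedback, such that on every stream every concept agrees throughout with one of the rules [8].

**(L2)** The *dual dimension*, obtained by regarding instances as functions on $H$, is finite (see [9]).

**(L3)** Some algorithm makes $O(d)$ mistakes on every sequence labeled by a concept, and uses only majority votes of boundedly many concepts as hypotheses. The bound on the size of the votes depends only on $d$ [13].

## 3. The Bayesian Framework

A *scenario* of length $T$ consists of a finite probability space, a filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_T$, a random *target* $h\in H$, and predictable instances $x_1,\dots,x_T$. Here *predictable* means that the object indexed by $t$ is $\mathcal F_{t-1}$-measurable. The target need not be $\mathcal F_T$-measurable. Put

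$$f_t(x)=\mathbb E[h(x)\mid\mathcal F_t],\qquad \gamma_t=\mathbb E\bigl[\,|f_t(x_t)|\bigm|\mathcal F_{t-1}\bigr]-|f_{t-1}(x_t)|.$$

The *gain* $\gamma_t$ is nonnegative by Jensen's inequality. For a label with conditional mean $f$, the Bayes error is $(1-|f|)/2$. Thus $\gamma_t/2$ is the error probability saved by seeing $\mathcal F_t$ before predicting on $x_t$.

Let $V_H(T,Y)$ be the supremum of $\mathbb E\sum_t\gamma_t$ over scenarios whose instances lie in $Y$. Put $V_H(T)=V_H(T,X)$ and $V_H(T,\emptyset)=0$.

THEOREM 3.1. *For every nonempty class $H$ of functions into $[-1,1]$ and every $T$,*

$$\tfrac12V_H(T)\le D_H(T)\le V_H(T).$$

The upper bound is achieved by the algorithm of Figure 1, which we do not claim to be efficient. For a bounded function $s$ on $H$, it uses the potential

$$\Psi_n(s)=\sup\ \mathbb E\Bigl[s(h)+\sum_{t=1}^n\gamma_t\Bigr],$$

where the supremum is over scenarios of length $n$. We write $s+yx$ for the function $h\mapsto s(h)+yh(x)$.

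> **On-Line Predictor CLOOK**
>
> **Initialization:** Set $s=0$ and $n=T$.
>
> In each trial:
> 1. Receive $x$, and choose $y\in\{\pm1\}$ minimizing $\Psi_{n-1}(s+yx)$.
> 2. Predict $-y$.
> 3. After a mistake, replace $s$ by $s+yx$ and $n$ by $n-1$.

**Fig. 1.** The conservative look-ahead predictor.

PROOF. For the lower bound, take a conservative algorithm that keeps all scores at most $D$, and take any scenario. Feed the algorithm the instances $x_t$ and the labels $y_t=\operatorname{sgn}f_t(x_t)$, with $\operatorname{sgn}0=1$. Its prediction $\hat y_t$ is predictable, so

$$\mathbb E[y_th(x_t)]=\mathbb E|f_t(x_t)|,\qquad \mathbb E[\hat y_th(x_t)]\le\mathbb E|f_{t-1}(x_t)|.$$

Therefore $\mathbb E\sum\gamma_t\le\mathbb E\sum(y_t-\hat y_t)h(x_t)=2\,\mathbb E\,s(h)\le2D$.

For the upper bound, note that $\Psi_n(s)$ is nondecreasing in $n$, that $\Psi_0(s)=\sup_hs(h)$, and that $\Psi_T(0)=V_H(T)$. It suffices to show that, for all $s$ and $x$,

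$$\min_{y=\pm1}\Psi_{n-1}(s+yx)\le\Psi_n(s).\tag{2}$$

Let $a$ be smaller than the left side. There are two scenarios of length $n-1$ with

$$v_++m_+>a,\qquad v_--m_->a,$$

where $v_\pm=\mathbb E[s(h)+\sum\gamma_t]$ and $m_\pm=\mathbb E\,h(x)$ in the respective scenario. If $m_+\le0$, then $\Psi_n(s)\ge v_+>a$. The case $m_-\ge0$ is symmetric.

Otherwise choose $p\in(0,1)$ with $pm_++(1-p)m_-=0$. Form a scenario of length $n$ in which $\mathcal F_0$ is trivial and $x_1=x$. The first signal selects one of the two scenarios, with probabilities $p$ and $1-p$, and reveals its initial information. The selected scenario then runs. Since $f_0(x)=0$, the first gain is at least $pm_+-(1-p)m_-$. Hence

$$\Psi_n(s)\ge p(v_++m_+)+(1-p)(v_--m_-)>a,$$

which proves (2). □

The mixing step is a form of the splitting argument of Aumann and Maschler [5]. The proof also covers deterministic forecasts $p_t\in[-1,1]$ judged by $\sup_h\sum(y_t-p_t)h(x_t)$. When $H=-H$, this is the on-line multiaccuracy error (see [17]). Replacing $\hat y_t$ by $p_t$ in the lower bound shows that its minimax value lies between $V_H(T)$ and $2V_H(T)$.

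The advantage of $V$ is that gains are nonnegative, so different groups of trials can be bounded separately.

FACT 3.1.

(a) *If every member of $H$ agrees on $Y$ with $\lambda>0$ times a convex combination of members of $H'$, then $V_H(T,Y)\le\lambda V_{H'}(T,Y)$. In particular, $V_2\le V_1$.*

(b) *$V_H(T,Y)$ is nondecreasing and subadditive in $T$, and also in $Y$ with respect to unions.*

(c) *Let $K_1\subseteq\dots\subseteq K_T$ be predictable finite subfamilies of a family $\mathcal Y$ of subsets of $X$. Call trial $t$ covered if $x_t$ lies in a member of $K_t$. For every integer $n\ge1$,*

$$\mathbb E\sum_{t\text{ covered}}\gamma_t\le\bigl(\mathbb E|K_T|+T/n\bigr)\sup_{Y\in\mathcal Y}V_H(n,Y).$$

PROOF. For (a), replace the target by a random member of its convex combination, without revealing the extra randomness. For (b), split the trials into two intervals, or replace the instances outside a set by a fixed member of that set.

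For (c), assign each covered trial to the earliest listed set containing its instance. Cut the trials assigned to a set $Y$ into consecutive blocks of $n$. In a block $t_1<\dots<t_n$, each $t_i-1$ is a stopping time. If $t_i$ does not exist, use the time $T$ and an arbitrary instance of $Y$. Conditionally on the past at the start of the block, these instances and the fields $\mathcal F_{t_1-1},\dots,\mathcal F_{t_n-1},\mathcal F_T$ form a scenario on $Y$. By Jensen's inequality, its expected gains are at least the original ones. So each block that is begun contributes at most $V_H(n,Y)$. There are at most $|K_T|+T/n$ blocks. □

## 4. The Possible Growth Rates

In this section and in Section 6, $H$ is Boolean, has finite Littlestone dimension $d$, and contains at least three concepts. Define

$$\alpha(H)=\limsup_{T\to\infty}\frac{\log D_H(T)}{\log T},\qquad \beta(H)=\limsup_{k\to\infty}\frac{\log(M^*(k)-2k)}{\log k}.$$

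THEOREM 4.1. *Both $\alpha(H)$ and $\beta(H)$ belong to $\{0,1/3\}\cup[2/5,1/2)$. Conversely, for every $a$ in this set there is a Boolean class of finite Littlestone dimension with $D_H(T)=\Theta(T^a)$ and $M^*(k)=2k+\Theta(k^a)$.*

The number $\alpha(H)$ is also the infimum of the $a>0$ for which a single algorithm, knowing neither $k$ nor $T$, makes $2k+O((k+1)^a)$ mistakes. Indeed, such an algorithm gives $D_H(T)=O(T^a)$. In the other direction, let $\alpha(H)<a<1$, and run optimal conservative algorithms for $1,2,4,\dots$ mistakes in turn. Their scores add, so $M-2k=O(M^a)$.

The gaps in Theorem 4.1 come from a structural alternative. Reversing all labels of an instance changes none of our quantities, and neither does deleting a duplicate instance. We therefore assume that no two instances define the same function on $H$ up to sign.

- A *1-region* is a set $\{x:h_1(x)\ne h_3(x)\}$, where $h_1,h_3\in H$.
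- A *2-region* is a set $\{x:h_1(x)=h_2(x)\ne h_3(x)=h_4(x)\}$, where the $h_i$ are concepts with $h_1\ne h_2$ and $h_3\ne h_4$.

Inside a region we choose signs so that $h_1=+1$. The region is *$q$-simple* if it can be partitioned into at most $q$ parts such that

$$\min\{|P\cap g|,\ |P\setminus g|\}\le q$$

for every part $P$ and every concept $g$.

THEOREM 4.2. *Let $j\in\{1,2\}$. Then $V_j(T)=O(T^b)$ for some $b<1/2$. Moreover:*

(a) *If the $j$-regions have bounded size, then $V_j(T)=O(1)$.*

(b) *If they do not have bounded size, but are all $q$-simple for one $q$, then $V_j(T)=\Omega(T^{1/3})$ and $V_j(T)=O(T^{1/3}\log^5T)$.*

(c) *Otherwise $V_j(T)=\Omega(T^{2/5})$.*

### 4.1. *Lower Bounds*

On a 2-region $Y$, the constant $-1$ belongs to $H_2$. Every concept $g$ differs from at least one $h_i$ with $i\in\{1,2\}$, and on $Y$ it equals $2\cdot\frac{g+h_i}{2}+(-1)$. By Fact 3.1(a),

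$$V_1(T,Y)\le3V_2(T,Y)\quad\text{for every 2-region }Y.\tag{3}$$

So it is enough to construct scenarios for $H_1$.

LEMMA 4.1. *Let $Z$ be a set of $m$ instances on which both constants $\pm1$ are restrictions of concepts. Let $G_1,\dots,G_r$ be finite nonempty sets of concepts that together distinguish all points of $Z$. Suppose that, for each $i$, each $x\in Z$ agrees on $G_1\cup\dots\cup G_{i-1}$ with at most $m_i$ points of $Z$, where $m_i$ is an integer. Put $\Lambda=\sum_im_i|G_i|$. Then*

$$V_1(2\Lambda m,Z)\ge\frac{m}{6(r+1)}.$$

PROOF. Give each $g\in G_i$ an independent uniform weight $w_{i,g}\in\{1,\dots,m_i\}$, and put $\varphi=\sum w_{i,g}\mathbf 1_g$. Two points first distinguished by $G_i$ receive the same value with probability at most $1/m_i$. The expected number of ordered pairs with equal values, including the diagonal, is thus at most $(r+1)m$. By Cauchy–Schwarz, some choice of weights gives $m'\ge m/(r+1)$ distinct values. Fix these weights, and fix points $a_1,\dots,a_{m'}$ attaining the values.

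The numbers $u_i=(2-\varphi(a_i)/\Lambda)/3$ lie in $[1/3,2/3]$ and are at least $1/(3\Lambda)$ apart. Let $z_t$ be the martingale on $\{0,u_1,\dots,u_{m'},1\}$ that starts at $u_1$, moves at each step to an adjacent point, and is absorbed at 0 and 1. It generates the filtration. Put $T=2\Lambda m$.

Given $\mathcal F_T$, select $g\in G_i$ as the target with probability $w_{i,g}/(4\Lambda)$. Select the constant $+1$ with probability $3z_T/4$, and the constant $-1$ with the remaining probability. Then

$$f_t(a_i)=\tfrac32(z_t-u_i).$$

Present $a_i$ whenever $z_{t-1}=u_i$, and any instance after absorption.

Let $\pi$ be the probability that the walk is not absorbed by time $T$. Each gain before absorption is at least $1/(2\Lambda)$, so the expected total gain is at least $\pi m'$.

Since $|z_t-u_i|$ has drift only when $z_{t-1}=u_i$, the expected total gain also equals

$$\tfrac32\sum_i\bigl(\mathbb E|z_T-u_i|-|z_0-u_i|\bigr).$$

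The function $|z-u_i|$ is an affine function minus $2\min(z,u_i)(1-\max(z,u_i))$. The latter expression vanishes at 0 and 1, never exceeds $1/2$, and is at least $2/9$ at $z_0$. So the total is at least $m'(1/3-3\pi/4)$. One of the two bounds is at least $m'/6$. □

### 4.2. *Three Estimates for Scenarios*

We bound gains by separating a common part of the labels from a small remainder. Suppose that $h(x_t)=c+\rho_t$ on a predictable set of trials, where $c$ is a single random variable. Put

$$z_t=\mathbb E[c\mid\mathcal F_t],\qquad \theta_t=-\mathbb E[\rho_t\mid\mathcal F_{t-1}],\qquad \Delta_t=\mathbb E[\rho_t\mid\mathcal F_t]-\mathbb E[\rho_t\mid\mathcal F_{t-1}].$$

On those trials,

$$|f_t(x_t)|-|f_{t-1}(x_t)|\le\bigl(|z_t-\theta_t|-|z_{t-1}-\theta_t|\bigr)+|\Delta_t|.\tag{4}$$

The next two lemmas handle the two terms. The first is a discrete local-time estimate.

LEMMA 4.2. *Let $z$ be a martingale and $J$ a predictable set of trials. Let $\theta_t$ be predictable, with $|\theta_t|\le\varepsilon$ for $t\in J$. Put $\sigma=\min J-1$ when $J\ne\emptyset$. For $0<\tau\le\varepsilon$,*

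$$\mathbb E\sum_{t\in J}\bigl(|z_t-\theta_t|-|z_{t-1}-\theta_t|\bigr)\le\tau\,\mathbb E|J|+\frac{2\varepsilon}{\tau}\,\mathbb E\Bigl[\mathbf 1_{J\ne\emptyset}\bigl(|z_T|-(|z_\sigma|-\varepsilon)_+\bigr)\Bigr].$$

PROOF. Let $\psi_a(z)=z^2/2$ for $|z|\le a$, and $\psi_a(z)=a|z|-a^2/2$ otherwise. We have $0\le|z|-\psi_\tau(z)/\tau\le\tau/2$. For $|\theta|\le\varepsilon$, comparison of second derivatives shows that $\psi_{2\varepsilon}(z)-\psi_\tau(z-\theta)$ is convex. The conditional mean of a term with $t\in J$ is therefore at most

$$\tau+\tau^{-1}\,\mathbb E[\psi_{2\varepsilon}(z_t)-\psi_{2\varepsilon}(z_{t-1})\mid\mathcal F_{t-1}].$$

The last conditional expectation is nonnegative for every $t$, so we may sum it over all $t>\sigma$. Finally, use $2\varepsilon(|z|-\varepsilon)_+\le\psi_{2\varepsilon}(z)\le2\varepsilon|z|$. □

Call a random sequence $\rho_1,\dots,\rho_T$ *$N$-guessable* if there are $N$ predictable sequences with values in $[-2,2]$ such that, at each sample point, $\rho$ equals one of them. By (L1), the sequence $h(x_t)$ is $(T+1)^d$-guessable.

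LEMMA 4.3. *If $\rho$ is $N$-guessable and $\Delta_t$ is defined as above, then*

$$\mathbb E\sum|\Delta_t|\le2\sqrt{\ln N\cdot\mathbb E\textstyle\sum\rho_t^2}+8\ln N.$$

*If also $|\rho_t|\le1$ for all $t$, then $\mathbb E\sum\Delta_t^2\le6\ln N$.*

PROOF. Let $\xi_t$ be martingale differences with $|\xi_t|\le2$ and conditional variances $v_t$. Let $0<\eta\le1/4$. Since $e^u\le1+u+u^2$ for $|u|\le1$, each of the predictable sequences $\rho'$ satisfies

$$\mathbb E\exp\sum(\eta\xi_t\rho'_t-\eta^2v_t\rho_t'^2)\le1.$$

Sum over the $N$ sequences and apply Jensen's inequality. As $\mathbb E\xi_t\rho_t=\mathbb E\xi_t\Delta_t$, this gives

$$\mathbb E\sum\xi_t\Delta_t\le\eta^{-1}\ln N+\eta\,\mathbb E\sum v_t\rho_t^2.$$

For the first claim, let $\xi_t$ be $\operatorname{sgn}\Delta_t$ minus its conditional mean, so that $v_t\le1$, and optimize $\eta$. For the second, take $\xi_t=\Delta_t$ and $\eta=1/4$. □

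The third estimate shows that few sets cover all instances of substantial posterior probability. It uses random thresholds, as in on-line rounding [2].

LEMMA 4.4. *Let $g$ be a random member of a family $\mathcal G$ of sets of finite Littlestone dimension. Let the $x_t$ be predictable, and let $0<\varepsilon\le1$. There are predictable finite subfamilies $K_1\subseteq\dots\subseteq K_T$ of $\mathcal G$ that cover every trial with $\Pr(x_t\in g\mid\mathcal F_{t-1})>\varepsilon$, and that satisfy*

$$\mathbb E|K_T|=O(\varepsilon^{-1}\log^2T).$$

*The constant depends only on the dimension.*

PROOF. Run the algorithm of (L3) conservatively on the instances labeled by $g$. Let $m$ be its mistake bound. There are $N\le(T+1)^m$ sets $v$ of at most $m$ trials. Let $A_v$ be the event that the mistakes up to trial $\max v$ occur exactly in $v$, with $A_\emptyset$ the sure event. At most $m+1$ of these events occur together.

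Let $G_v$ be the hypothesis obtained by telling the algorithm that it erred in the trials of $v$. It depends only on the instances of those trials. Whenever those instances are known and $A_v$ has positive conditional probability, $G_v$ is a majority vote of $O(1)$ members of $\mathcal G$, and so it lies in their union.

Put $Z_t(v)=\Pr(A_v\mid\mathcal F_t)$. Integrating Doob's maximal inequality over $[1/N,1]$ gives $\mathbb E\max_tZ_t(v)\le1/N+\Pr(A_v)\ln N$. Hence

$$\sum_v\mathbb E\max_tZ_t(v)=O(\log T).\tag{5}$$

Draw independent uniform numbers $U_v\in[0,1]$, independently of the scenario. At trial $t$, select each $v\subseteq\{1,\dots,t-1\}$ with $Z_{t-1}(v)>\varepsilon U_v/(2\ln T)$, and add the voters of $G_v$ to the family. By (5), this adds $O(\varepsilon^{-1}\log^2T)$ sets in expectation. If trial $t$ still needs covering, make a *repair* by adding any member of $\mathcal G$ that contains $x_t$.

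The expected number of trials in which the algorithm errs with conditional probability above $\varepsilon/2$ is at most $2m/\varepsilon$. In any other trial that needs covering, its hypothesis contains $x_t$ with conditional probability at least $\varepsilon/2$. Thus the sum of $Z_{t-1}(v)$ over those $v\subseteq\{1,\dots,t-1\}$ with $x_t\in G_v$ is at least $\varepsilon/2$. The probability over $U$ that none of them is selected is at most $1/T$.

The expected number of repairs is therefore at most $2m/\varepsilon+1$. Fix a value of $U$ for which $\mathbb E|K_T|$ is at most its average. □

### 4.3. *Two Reductions*

The constants in the next two lemmas depend only on $d$.

LEMMA 4.5. *For $j\in\{1,2\}$, every $Y\subseteq X$, and every choice of signs for the instances,*

$$V_j(T,Y)=O(\log^2T)\Bigl(1+\sup_{g\in H}V_j(T,Y\cap g)\Bigr).$$

PROOF. Take a scenario for $H_j$. If $j=2$, let $h$ be a random member of the target pair, which leaves $f_t$ unchanged. Apply Lemma 4.4 to the set $Y\cap h$ with $\varepsilon=1/4$. Fact 3.1(c), applied to $H_j$ with $n=T$, bounds the gain of the covered trials.

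In any other trial $f_{t-1}(x_t)\le-1/2$. Writing $\Delta_t=f_t(x_t)-f_{t-1}(x_t)$, we get

$$\gamma_t=2\,\mathbb E[f_t(x_t)_+\mid\mathcal F_{t-1}]\le\mathbb E[(2\Delta_t-1)_+\mid\mathcal F_{t-1}]\le\mathbb E[\Delta_t^2\mid\mathcal F_{t-1}].$$

By Lemma 4.3, these trials contribute $O(\log T)$. □

LEMMA 4.6. *Let $Y\subseteq X$ and $c:H\to\{\pm1\}$, and put $Y_g=\{x\in Y:g(x)\ne c(g)\}$. For $1\le n\le T$,*

$$V_1(T,Y)=O(\log^2T)\Bigl(\sqrt n+\frac Tn\sup_{g\in H}V_1(n,Y_g)\Bigr).$$

*In particular, if $\sup_gV_1(n,Y_g)=O(n^b)$ with $0\le b<1/2$, then $V_1(T,Y)=O(T^{1/(3-2b)}\log^2T)$.*

PROOF. The family of sets $Y_g$ has dimension at most $2d+1$. Apply Lemma 4.4 to $Y_h$ with $\varepsilon=n/T$, and bound the covered trials by Fact 3.1(c).

On the remaining trials, use (4) with $c=c(h)$ and $\rho_t=h(x_t)-c(h)$. Set $\rho_t=0$ elsewhere. Then $|\theta_t|\le2\varepsilon$, and Lemma 4.2 with $\tau=\sqrt n/T$ bounds the sum of the first terms by $O(\sqrt n)$. The sequence $\rho$ is $2(T+1)^d$-guessable, and $\mathbb E\sum\rho_t^2\le4n$. So Lemma 4.3 bounds the sum of the second terms by $O(\sqrt n\log T)$.

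For the last assertion, take $n=\lceil T^{2/(3-2b)}\rceil$. □

### 4.4. *Simple Regions*

The upper bound in Theorem 4.2(b) rests on the following lemma.

LEMMA 4.7. *Let $\mathcal G$ be a family of sets of finite Littlestone dimension, with $\emptyset\in\mathcal G$. Suppose that every member is $q$-simple with respect to $\mathcal G$. Let $H'=\{\mathbf 1_g:g\in\mathcal G\}\cup\{-1\}$. Then*

$$V_{H'}(T)=O(T^{1/3}\log^3T),$$

*with a constant depending only on $q$ and the dimension.*

PROOF. Write the target as $\mathbf 1_g-I$, where $I$ indicates that the target is $-1$, in which case $g=\emptyset$. Then $f_t(x)=p_t(x)-v_t$, where

$$p_t(x)=\Pr(x\in g\mid\mathcal F_t),\qquad v_t=\mathbb E[I\mid\mathcal F_t].$$

For any nonnegative martingale $u$ and any stopping time $\sigma$,

$$\mathbb E\bigl[|u_T-v_T|\bigm|\mathcal F_\sigma\bigr]-|u_\sigma-v_\sigma|\le u_\sigma+v_\sigma-|u_\sigma-v_\sigma|\le2u_\sigma.\tag{6}$$

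Put $\delta=T^{-1/3}$ and $\tau=\delta^2$. On trials with $p_{t-1}(x_t)\le\delta$, use (4) with $c=-I$ and $\rho_t=\mathbf 1_g(x_t)$. Lemmas 4.2 and 4.3 bound their gain by $O(T^{1/3}\log T)$.

The other trials fall into $O(\log T)$ groups of the form $\varepsilon<p_{t-1}(x_t)\le2\varepsilon$, with $\varepsilon\ge\delta$. Fix one group. Cover it by Lemma 4.4, and replace each listed set by its at most $q$ parts. The expected number of listed parts is $O(\varepsilon^{-1}\log^2T)$. Assign each trial of the group to the earliest listed part containing its instance.

For a part $P$ with $|P|>2q$, let $b_P(g)$ be the majority value of $\mathbf 1_g$ on $P$. It equals the majority value on any fixed $2q+1$ points of $P$. For smaller parts, put $b_P(g)=0$. In both cases the martingales

$$m_t(x)=\Pr(\mathbf 1_g(x)\ne b_P(g)\mid\mathcal F_t),\qquad x\in P,$$

have sum at most $2q$. Condition on the past at the time when $P$ is listed. The trials assigned to $P$ are of two kinds.

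*Case 1: $m_{t-1}(x_t)>\delta$.* By Doob's inequality, the expected number of distinct instances occurring in such trials is at most $2q/\delta$. For each such instance $x$, apply (6) to $u=p(x)$ just before its first such trial. This bounds all gains on $x$ from then on by $4\varepsilon$ in expectation. The total for $P$ is $O(\varepsilon/\delta)$.

*Case 2: $m_{t-1}(x_t)\le\delta$.* Use (4) with $c=b_P(g)-I$ and $\rho_t=\mathbf 1_g(x_t)-b_P(g)$. Then $|\theta_t|\le\delta$ and $z=u-v$, where $u_t=\mathbb E[b_P(g)\mid\mathcal F_t]$. Just before the first such trial, $u\le2\varepsilon+\delta\le3\varepsilon$. By (6) and Lemma 4.2, the first terms of (4) cost at most $\tau$ per trial, plus $(2\delta/\tau)(6\varepsilon+\delta)\le14\varepsilon/\delta$.

Summed over all parts, these contributions are $\tau T+O(\delta^{-1}\log^2T)$.

It remains to bound the terms $|\Delta_t|$ from Case 2, which we treat for all parts together. Set $\rho_t=0$ on other trials. Each $\rho_t$ is a predictable function of the values of $\mathbf 1_g$ on at most $2q+2$ predictable instances. By (L1), $\rho$ is $T^{O(1)}$-guessable. Also $\mathbb E\sum\rho_t^2\le\delta T$, so Lemma 4.3 gives $O(T^{1/3}\log T)$.

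Each group therefore contributes $O(T^{1/3}\log^2T)$. □

### 4.5. *The Classification*

PROOF OF THEOREM 4.2. We first show, by induction on $r$, that $V_1(T,Y)=O(T^{b_r})$ for some $b_r<1/2$, uniformly over sets $Y$ of dual dimension at most $r$. If $r=0$, all instances of $Y$ are equivalent. The gains then telescope, so $V_1(T,Y)\le1$. For $r>0$, the first assertion of (L1), applied to the dual, provides $c$ such that each $Y_g$ has dual dimension less than $r$. Lemma 4.6 completes the step, because $b<1/2$ implies $1/(3-2b)<1/2$. By (L2) the result applies to $X$, and $V_2\le V_1$.

(a) Fix $2j-1$ distinct concepts, and choose signs so that their majority is $-1$ everywhere. On each instance, predict $-1$ at first, and reverse the prediction after each mistake on that instance. The sum of the mistaken labels at each instance is then always 0 or 1. So the score of a member of $H_j$ is at most the number of instances on which it equals $+1$. These instances lie in at most three $j$-regions. Thus $D_j$ is bounded, and so is $V_j$.

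(b) For the lower bound, take $m\ge2$ points of a $j$-region. Successive splitting shows that fewer than $m$ concepts suffice to distinguish them. Lemma 4.1 with $r=1$ and $\Lambda\le m^2$, together with (3), gives $V_j(2m^3)\ge m/36$.

For the upper bound with $j=1$, choose signs so that one concept is empty. Every concept $g$ is then a 1-region. As a function it equals $2\cdot\mathbf 1_g-1$, so Lemma 4.7 and Fact 3.1(a) apply.

For $j=2$, fix three distinct concepts. Then $X$ is the union of three sets, on each of which two of them agree. By subadditivity it suffices to treat one such set $X'$, with signs chosen so that the two concepts are $-1$ there. By Lemma 4.5, at the cost of a factor $O(\log^2T)$, it suffices to treat a nonempty set $Y=X'\cap g_0$, uniformly in $g_0\in H$.

Every member of $\mathcal G=\{Y\cap g:g\in H,\ g\ne g_0\}$ is a 2-region, and so is $q$-simple. Also $\emptyset\in\mathcal G$. On $Y$, the members of $H_2$ have the form $\mathbf 1_g$ or $\mathbf 1_g+\mathbf 1_{g'}-1$ with $g,g'\in\mathcal G$. Lemma 4.7 and Fact 3.1(a), with $\lambda=3$, finish this case.

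(c) For each $q\ge2$, some $j$-region is not $q$-simple. Start with its trivial partition. As long as there are at most $q$ parts, some concept splits a part into two pieces, each of size greater than $q$. After $q-1$ splits we have $q$ parts of size greater than $q$, distinguished from one another by a set $G_1$ of fewer than $q$ concepts.

Take $q$ points from each part, and let $G_2$ be a set of fewer than $q^2$ concepts distinguishing all these points. Lemma 4.1 applies with $m=m_1=q^2$, $m_2=q$, and $\Lambda\le2q^3$. With (3), it gives $V_j(4q^5)\ge q^2/54$. □

PROOF OF THEOREM 4.1, FIRST ASSERTION. By Theorem 3.1, $D_1=\Theta(V_1)$. Since $D_2(T)=o(T)$, Theorem 2.1 shows that $k\le M^*(k)\le5k$ for large $k$. Now (1), Theorem 3.1, and Fact 3.1(b) give

$$M^*(k)-2k=\Theta(1+V_2(k)).\tag{7}$$

Apply Theorem 4.2 with $j=1$ and with $j=2$. □

## 5. Classes with a Prescribed Growth Rate

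Any finite class with at least three concepts has $D_H(T)=\Theta(1)$ and $M^*(k)=2k+\Theta(1)$, by Theorem 4.2(a). The other exponents in Theorem 4.1 are the numbers $\kappa/(2\kappa+1)$ with $\kappa=1$ or $\kappa\ge2$. By Theorem 3.1 and (7), the following result completes the proof of Theorem 4.1.

THEOREM 5.1. *For $\kappa=1$ and for every real $\kappa\ge2$, there is a Boolean class of finite Littlestone dimension for which both $V_1(T)$ and $V_2(T)$ are $\Theta(T^{\kappa/(2\kappa+1)})$.*

Write $\kappa=r+\omega$, with $r$ an integer and $0\le\omega<1$. A sparse graph supplies the fractional part.

CLAIM 5.1. *For every sufficiently large integer $B$, there is a bipartite graph $\Gamma_B$ on $B^2$ vertices whose left side has $B$ vertices, each of degree $\lceil B^{1+\omega}/4\rceil$. These graphs can be chosen so that, in their disjoint union $\Gamma$, any $a$ vertices are joined to any $n$ vertices by at most $Ca^\omega(n+a^2)$ edges, where $C=8/(1-\omega)$.*

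PROOF. Join each left vertex to each of the $B^2-B$ right vertices independently with probability $B^{\omega-1}$. Let $1\le a\le B$ and $a^2\le n\le B^2$. The number of choices of the two vertex sets is at most

$$(eB^2/a)^a(eB^2/n)^n\le(eB/a)^{4n},$$

where we used $(ea)^a\le e^{a^2}$. A given choice is joined by at least $Ca^\omega n$ edges with probability at most

$$\bigl((e/C)(a/B)^{1-\omega}\bigr)^{Cn}\le(a/(eB))^{8n}.$$

The total failure probability is at most $\sum_nne^{-4n}<1/2$. By Chernoff's bound, all left degrees are at least $B^{1+\omega}/4$, except with probability at most $Be^{-B/16}$. Fix a graph with both properties, and delete edges to obtain the stated degrees.

If $a\le B$ and $n<a^2$, enlarge the second set to size $a^2$. If $a>B$, the whole graph has at most $a^{2+\omega}$ edges. So the claimed bound holds in each $\Gamma_B$, and summing over $B$ proves it for $\Gamma$. □

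For $\kappa\ge2$, an instance is a tuple $x=(u,v,i_3,\dots,i_r)$, where $uv$ is an edge of $\Gamma$ with $u$ on the left, and $i_3,\dots,i_r$ are positive integers. It has $r$ *attributes*, one at each level. The first is $u$, the second is $v$, and for $\ell\ge3$ the $\ell$th is the prefix $(u,v,i_3,\dots,i_\ell)$. For $\kappa=1$, an instance is a positive integer and is its own single attribute. We write $a\in x$ when $x$ has attribute $a$.

The class consists of the empty set, the sets $\{x:a\in x\}$, and the complements of all these. Its Littlestone dimension is finite. To see this, predict the previous label until both labels have appeared. This costs at most two mistakes, and it leaves at most $4r$ consistent concepts.

PROOF OF THEOREM 5.1. *Lower bound.* For $\kappa\ge2$, let $Z$ consist of the instances with $uv\in\Gamma_B$ and all $i_\ell\le B$. For $\kappa=1$, let $Z=\{1,\dots,B\}$. Then $m=|Z|=\Theta(B^\kappa)$. Infinitely many concepts are disjoint from $Z$, and their complements contain it. So $Z$ lies in a 2-region.

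Let $G_\ell$ consist of the sets defined by the level-$\ell$ attributes occurring in $Z$. Lemma 4.1 applies with $m_1=m$, $m_2=m/B$, and $m_\ell=B^{r-\ell+1}$ for $\ell\ge3$. At each level $m_\ell|G_\ell|\le Bm$. With (3), this gives $V_2(2rBm^2)=\Omega(m)$. This holds for all large $B$, so $V_2(T)=\Omega(T^{\kappa/(2\kappa+1)})$.

*Upper bound.* Now put $B=T^{1/(2\kappa+1)}$ and $\tau=B^{-\kappa-1}$. Let $n_0=1$, $n_1=B$, and $n_\ell=B^{\ell+\omega}$ for $2\le\ell\le r$. Define

$$\varepsilon_\ell=\frac1{Bn_{\ell-1}},\qquad 1\le\ell\le r+1.$$

These numbers decrease to $\varepsilon_{r+1}=\tau$.

Fix for each concept a representation

$$h(x)=b(h)+\sum_{a\in x}\rho_a(h),$$

where $b(h)=\pm1$ and at most one $\rho_a(h)$ is nonzero, in which case it equals $-2b(h)$. Given a scenario, put

$$m_t(a)=\Pr(\rho_a(h)\ne0\mid\mathcal F_t),\qquad g_t^a=\mathbb E[\rho_a(h)\mid\mathcal F_t].$$

Then $\sum_am_t(a)\le1$ and $|g^a_t|\le2m_t(a)$.

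Call $a$ *$\ell$-heavy* from the first time at which $m_t(a)>\varepsilon_\ell$. By Doob's inequality, at most $1/\varepsilon_\ell$ attributes ever become $\ell$-heavy, in expectation. Let $\sigma$ be the first time at which, for some $\ell\le r$, more than $2r/\varepsilon_\ell$ attributes are $\ell$-heavy. Put $\sigma=\infty$ if there is no such time. By Markov's inequality, $\Pr(\sigma\le T)\le1/2$. So the trials after $\sigma$ contribute at most $V_1(T)/2$.

To each trial $t\le\sigma$ we assign a set $S$ of attributes of $x_t$, starting from $S=\emptyset$. While some attribute of $x_t$ outside $S$ is $(|S|+1)$-heavy at time $t-1$, add it to $S$. If its level is at least 3, add all attributes of $x_t$ of lower level as well.

Along any sample path, only $O(n_\ell)$ different sets of size $\ell$ are assigned:

- A set of size 1 consists of a 1-heavy attribute, and there are $O(B)$ of these.
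- A set of size 2 is an edge between a 1-heavy vertex and a 2-heavy vertex. By Claim 5.1, there are $O(B^{2+\omega})$ such edges.
- A set of size $\ell\ge3$ is determined by its level-$\ell$ attribute. That attribute is $\ell$-heavy, since the thresholds decrease. There are $O(Bn_{\ell-1})=O(n_\ell)$ such attributes.

On a trial assigned to $S$, use (4) with $c=b(h)+\sum_{a\in S}\rho_a(h)\in\{\pm1\}$. Then

$$|\theta_t|\le2r\varepsilon_{|S|+1},\qquad |\Delta_t|\le\sum_{a\in x_t\setminus S}|g_t^a-g_{t-1}^a|.$$

Apply Lemma 4.2 to each $S$ separately. The first terms of (4) contribute at most

$$\tau T+\sum_{\ell=0}^rO(n_\ell\varepsilon_{\ell+1}/\tau)=O(B^\kappa).$$

For the second terms, apply Lemma 4.2 to each martingale $g^a$, with $\theta_t=g^a_{t-1}$, on the trials $t\le\sigma$ in which $a\in x_t\setminus S$. In those trials $|\theta_t|\le2\varepsilon_1$. The total is at most

$$r\tau T+\frac{4\varepsilon_1}{\tau}\sum_a\mathbb E|g_T^a|\le r\tau T+\frac{8\varepsilon_1}{\tau}=O(B^\kappa).$$

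Taking the supremum over scenarios gives $V_1(T)\le O(B^\kappa)+V_1(T)/2$. Since $V_2(T)\le V_1(T)\le T$, the theorem follows. □

## 6. The Cost of Not Knowing the Best Expert's Loss

Although $\alpha$ and $\beta$ have the same range, they need not be equal.

THEOREM 6.1. *For every Boolean class of finite Littlestone dimension with at least three concepts,*

$$\beta(H)\le\alpha(H)\le\frac1{3-2\beta(H)}.$$

*For the class of lines in the real plane, $M^*(k)\le2k+2$ for all $k$, while $\alpha(H)=1/3$.*

PROOF. The first inequality follows from $V_2\le V_1$, Theorem 3.1, and (7).

For the second, split $X$ into three sets as in the proof of Theorem 4.2(b). By Lemma 4.5, it suffices to bound $V_1(T,Y)$ uniformly over sets $Y=X'\cap g_0$, where two distinct concepts equal $-1$ on $X'$. Apply Lemma 4.6 with $c(g_0)=+1$ and $c(g)=-1$ for all other $g$. Then $Y_{g_0}$ is empty, and every other $Y_g$ is a 2-region. By (3) and (7),

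$$\sup_gV_1(n,Y_g)\le3V_2(n)=O(n^b)$$

for every $b\in(\beta(H),1/2)$. Hence $\alpha(H)\le1/(3-2b)$, and we let $b$ decrease to $\beta(H)$.

For lines, predict $-1$ on each new point, and reverse the prediction at a point after each mistake there. Two distinct lines share at most one point, so $D_2(T)\le1$. Theorem 2.1 gives $M^*(k)\le2k+2$. Thus $\beta=0$ and $\alpha\le1/3$. The symmetric difference of two lines is an infinite 1-region, so Theorem 4.2 gives $D_H(T)=\Omega(T^{1/3})$. □

## 7. Conclusions

Within a factor of 2, the optimal excess of a deterministic predictor is the value of one trial of look-ahead to a Bayes predictor. For Boolean classes of finite Littlestone dimension, this leads to a complete list of growth exponents: two isolated values, followed by an interval. Knowledge of the best expert's loss replaces experts by pairs of experts, and this can lower the exponent.

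Three questions remain open. We do not know whether the logarithmic factors in Theorem 4.2(b) are necessary. We have not determined which pairs $(\alpha,\beta)$ allowed by Theorems 4.1 and 6.1 actually occur. Finally, it would be useful to know for which classes the potential $\Psi$ can be replaced by one that is efficiently computable.
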